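# THE RANK OF THE LIMIT OF A RANDOMIZED ALGORITHM FOR LINEAR MATRIX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Keywords:** Randomized algorithms, semi-infinite programming, linear matrix inequalities, stochastic approximation, rank of solutions.

## Abstract

We ask which solution is found when the randomized feasibility algorithm of Tadić, Meyn and Tempo is applied to an $m\times m$ linear matrix inequality. The algorithm starts at an infeasible point and uses small steps of order $n^{-\kappa}$, $1/2<\kappa\le1$. We assume that the sampling density is positive and $C^2$, and that the constraint normals have nonnegative inner products. For the quadratic penalty, we prove that a nondegenerate limit almost surely has rank $r\ge m/2$. The distance to feasibility is then of exact order $\Gamma_n^{-2/r}$, where $\Gamma_n$ is the sum of the steps. For the semidefinite cone with uniform sampling and any penalty $t_+^s$, $s\ge2$, we determine exactly which ranks have positive probability.

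## 1 Introduction

Tadić, Meyn and Tempo [18] solve a system $g(x,y)\le0$, $\forall y$, by stochastic gradient descent on $\psi(x)=E\,h(g(x,Y))$. Here $h$ is a penalty and $Y$ is a random index. Their convergence theorem states that bounded iterates approach the solution set. It does not say which part of that set they approach.

We study this question for linear matrix inequalities, whose boundary points are classified by rank. The simplest instance is the repair of a symmetric $m\times m$ matrix which is not positive semidefinite. A unit vector $Y$ is drawn uniformly, and if $Y^TXY<0$, then $\gamma_n|Y^TXY|\,YY^T$ is added to $X$. Suppose that $m\ge3$ and that the initial matrix is negative definite, so that the nearest solution is $0$. For the step sizes specified below, the ranks of the limit which have positive probability are exactly
$$m/2<r<m.$$
The bound $r\ge m/2$ holds for every positive $C^2$ sampling density. It also holds at nondegenerate limits of every matrix inequality in which correcting one constraint cannot worsen another.

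Almost sure convergence of related methods was established in [5], [13], [15], and a recent finite termination result for a related subgradient method is given in [3]. The rates in [7], [12], [13] rest on linear regularity, which bounds the squared distance to feasibility by the mean squared violation. That condition fails at every nondegenerate boundary point of positive rank. The ranks of optimal solutions of generic and random semidefinite programs are studied in [1], [2]. The restriction found here has a different origin, since the excluded ranks are present in the solution set and are avoided by the dynamics. We know of no earlier result on the rank selected by a constraint sampling method.

The proofs use several known ideas: the blow-up of a gradient flow at its limit [11], the Łojasiewicz inequality in stochastic approximation [17], and the two-step method for proving that unstable points are avoided [4], [14]. The last has to be adapted, because our effective step sizes are random and one of the equilibria is not linearly unstable.

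Section 2 defines the problem. Section 3 derives a recursion for the vanishing eigenvalues. Section 4 proves the general rank bound, and Section 5 gives the complete answer for the semidefinite cone with uniform sampling.

## 2 Matrix Inequalities as Semi-Infinite Problems

Let $S^m$, $m\ge2$, be the space of symmetric matrices with the Frobenius inner product. Let $A(x)=A_0+\mathcal Ax$, where $\mathcal A:R^p\to S^m$ is linear. For unit vectors $y\in R^m$, put
$$g(x,y)=-y^TA(x)y,\qquad a(y)=\mathcal A^*(yy^T).$$
The solution set is $D=\{x:A(x)\succeq0\}$. With $h(t)=t_+^s/s$ and a real $s\ge2$, algorithm (15) of [18] becomes
$$X_{n+1}=X_n+\gamma_{n+1}\,g(X_n,Y_{n+1})_+^{s-1}\,a(Y_{n+1}),\tag{1}$$
where the $Y_n$ are i.i.d. with law $\mu$. We make the following assumptions.

**A1** *$\mu$ has a strictly positive $C^2$ density $\varphi$ on the unit sphere.*

**A2** *$D\neq\emptyset$, and $X_0\notin D$ is deterministic.*

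**A3** *$a(y)^Ta(y')\ge0$ for all $y,y'$.*

**A4** *$n^\kappa\gamma_n$ has a finite positive limit for some $\kappa\in(1/2,1]$, and for all $n$,*
$$0<\gamma_n\,|\lambda_{\min}(A(X_0))|^{s-2}\max_y\|a(y)\|^2<1.$$

**Remark** *A3 is an obtuseness condition of the kind used by Goffin [9]. It holds for $A(X)=X$, for $A_0+\sum_i\pm C_iX_iC_i^T$ with symmetric matrix variables $X_i$, and for $A_0+\sum_ix_iA_i$ with semidefinite $A_i$, $i\ge1$. The inequality in A4 prevents a step from crossing the sampled constraint.*

Let $x\in D$, and let the $d$ columns of $V$ be an orthonormal basis of $\ker A(x)$. The point $x$ is *nondegenerate* [1] if the map $\mathcal A_V:x'\mapsto V^T(\mathcal Ax')V$ is onto $S^d$. Every point is nondegenerate if $\mathcal A$ is onto. By Sard's theorem, the same is true for any $\mathcal A$ and almost every $A_0$.

We write $\Gamma_n=\gamma_1+\dots+\gamma_n$ and $\mathcal F_n=\sigma(Y_1,\dots,Y_n)$. The letters $c,C$ denote positive constants, and $\asymp$ means equality up to such constants. If $G\succeq0$ and $\Theta\succ0$, then $G\preceq\operatorname{tr}(\Theta^{-1}G)\Theta$, so
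$$v^TGv\le(v^T\Theta v)\operatorname{tr}(\Theta^{-1}G)\quad\text{for all }v.\tag{2}$$

**Lemma 1** *Let A1–A4 hold. Then $A(X_{n+1})\succeq A(X_n)$ and $X_n\notin D$ for all $n$, and $\|X_n-x\|$ is nonincreasing for each $x\in D$. W.p.1, $X_n$ converges to a point $X_\infty\in D$ at which $A$ is singular.*

**Proof** The first assertion follows from A3. Hence $g(X_n,y)\le|\lambda_{\min}(A(X_0))|$. By A4, each nonzero step is a proper fraction of the projection step onto the sampled half-space. Therefore $X_n\notin D$, and for $x\in D$,
$$\|X_{n+1}-x\|^2\le\|X_n-x\|^2-\gamma_{n+1}g(X_n,Y_{n+1})_+^s.$$
Taking expectations gives $\sum\gamma_{n+1}\psi(X_n)<\infty$ w.p.1. So some cluster point satisfies $\psi=0$ and lies in $D$. By monotonicity of the distances it is the limit. Finally, $\lambda_{\min}(A(X_n))<0$ for all $n$. ■

We denote by $r$ and $d=m-r$ the rank and corank of $A$ at the limit, and put
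$$k=s+r/2.$$
We have $k>2$ unless $s=2$ and $r=0$. That case is disposed of first.

**Lemma 2** *Let A1–A4 hold and $s=2$. W.p.1, $X_\infty$ is not a nondegenerate point with $A(X_\infty)=0$.*

**Proof** We may assume that $\mathcal A$ is onto, since otherwise no such point exists. Then $\mathcal G=\mathcal A\mathcal A^*$ is invertible, and it preserves semidefiniteness by A3. On the event $\{A(X_\infty)=0\}$, all $U_n=-A(X_n)$ are positive semidefinite, and $U_n=T_nU_{n-1}$ with
$$T_nU=U-\gamma_n(Y_n^TUY_n)\,\mathcal G(Y_nY_n^T).$$

The map $B\mapsto E[\langle B,\mathcal G(YY^T)\rangle YY^T]$ sends nonzero positive semidefinite matrices to positive definite ones. By Brouwer's theorem it has an eigenvector $B\succ0$, with eigenvalue $\ell>0$. Start the process $\langle B,U_n\rangle/\prod_{n_0<j\le n}(1-\ell\gamma_j)$ at a large time $n_0$, on the event $U_{n_0}\succeq0$, and stop it when $U_n\not\succeq0$. It is a nonnegative martingale. Hence $\|U_n\|=O(e^{-\ell\Gamma_n})$ w.p.1 on $\{A(X_\infty)=0\}$.

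Inequality (2) with $\Theta=B^{-1}$ gives $E\|a(Y)\|^2\le m\ell$. Since $\det T_n=1-\gamma_n\|a(Y_n)\|^2$, w.p.1
$$\log\det(T_n\cdots T_2)\ge-m\ell\,\Gamma_n-O(1).$$
As $\dim S^m>m$, the subspace $\{U:\|T_n\cdots T_2U\|=O(e^{-\ell\Gamma_n})\}$ is proper w.p.1. It is independent of $Y_1$. It therefore suffices to show that $\langle W,T_1U_0\rangle\ne0$ w.p.1 for each fixed $W\neq0$.

If this fails, then by analyticity
$$\gamma_1(y^TU_0y)(y^T\mathcal G(W)y)=\langle W,U_0\rangle\|y\|^4,\qquad y\in R^m.$$
The polynomial $\|y\|^2$ is irreducible over the reals, so $U_0$ and $\mathcal G(W)$ are multiples of $I$. Then $\gamma_1=\langle\mathcal G^{-1}I,I\rangle\ge\|a(y)\|^{-2}$ for unit $y$, by the Cauchy–Schwarz inequality. This contradicts A4. ■

## 3 Equivalent Stochastic Approximation Representation

Fix a nondegenerate $x_*\in D$ of corank $d\ge1$. Near $x_*$, the spectral projections of $A(x)$ give an analytic orthogonal matrix $[R(x),V(x)]$ such that
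$$A(x)=RNR^T-VUV^T,\qquad N(x)\succ0,\quad U(x)\in S^d,\quad U(x_*)=0.$$
Wherever $U=0$, the derivative $U'$ equals $-\mathcal A_V$. Thus there is a linear map $\zeta$ for which $(\zeta,U)$ are analytic coordinates near $x_*$.

Let $O$ be a small neighborhood of $x_*$, and let $E_O$ be the event that $X_\infty\in O$ and $U(X_\infty)=0$. Countably many such events cover the event that $X_\infty$ is nondegenerate. By Lemma 1, on $E_O$ the matrix $U(X_n)$ is eventually nonzero and positive semidefinite. For such points define
$$\varepsilon=\operatorname{tr}U,\qquad\rho=\sqrt\varepsilon,\qquad\Theta=U/\varepsilon,\qquad z=(\zeta,\rho,\Theta).$$
The matrix $\Theta$ lies in the compact set $\Sigma=\{\Theta\succeq0:\operatorname{tr}\Theta=1\}$.

The violated constraints are parametrized by a unit vector $v\in R^d$ and a point $\omega$ of the unit ball of $R^r$:
$$b=v^T\Theta v,\qquad w=\rho\sqrt b\,(N+\rho^2bI)^{-1/2}\omega,\qquad y=Rw+\sqrt{1-\|w\|^2}\,Vv.$$
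For $r=0$ the variable $\omega$ is absent. Direct substitution gives
$$g(x,y)=\varepsilon b(1-\|\omega\|^2),\qquad\mu(dy)=\rho^rb^{r/2}J\,d\omega\,dv,\tag{3}$$
where $J=\det(N+\rho^2bI)^{-1/2}(1-\|w\|^2)^{d/2-1}\varphi(y)$.

Let $\mathcal G_\zeta=\mathcal A_V\mathcal A_V^*$, evaluated at $(\zeta,0)$. It is a positive definite operator on $S^d$, and
$$W:=-U'(x)a(y)=\mathcal G_\zeta(vv^T)+O(\rho).$$
By A3, $\mathcal G_\zeta(vv^T)$ is nonzero and positive semidefinite. Hence $\operatorname{tr}W\ge c$ if $O$ is small, and eventually on $E_O$,
$$\|X_{n+1}-X_n\|\le C(\varepsilon_n-\varepsilon_{n+1}),\qquad\|X_n-X_\infty\|\le C\varepsilon_n.\tag{4}$$

Put $\eta_n=\gamma_{n+1}\varepsilon_n^{s-2}$ and $\pi_n=\eta_n\rho_n^r=\gamma_{n+1}\varepsilon_n^{k-2}$. When a violated constraint is drawn, $z_n$ changes by $\eta_nH+O(\eta_n^2)$, where
$$H=\big(b(1-\|\omega\|^2)\big)^{s-1}\Big(\rho^2\zeta(a(y)),\ -\tfrac12\rho\operatorname{tr}W,\ \Theta\operatorname{tr}W-W\Big).$$
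Define
$$F(z)=\iint H\,b^{r/2}J\,d\omega\,dv,\qquad Q(z)=\iint(H\otimes H)\,b^{r/2}J\,d\omega\,dv.$$
Then
$$z_{n+1}=z_n+\pi_nF(z_n)+M_{n+1}+O(\eta_n\pi_n),\tag{5}$$
where $M_{n+1}$ is a martingale difference satisfying
$$\|M_{n+1}\|\le C\eta_n,\qquad\operatorname{Cov}(M_{n+1}|\mathcal F_n)=\eta_n\pi_n\big(Q(z_n)+O(\eta_n+\|F(z_n)\|^2)\big).\tag{6}$$
Martingale differences are set to zero when $X_n\notin O$ or $U(X_n)\not\succeq0$.

The field $F$ is $-\varepsilon^{2-k}\nabla\psi$ written in the coordinates $z$. Its formula defines a $C^2$ field for $\Theta\succ0$ and small $\rho$ of either sign. Uniformly in $\Theta\in\Sigma$,
$$F(z)=\Big(O(\rho^2),\ -\tfrac12\ell\rho+O(\rho^2),\ f_\zeta(\Theta)+O(\rho)\Big),\tag{7}$$
where
$$\Psi_\zeta(\Theta)=\frac1k\int(v^T\Theta v)_+^k\,\nu_\zeta(dv),\qquad T=\mathcal G_\zeta\nabla\Psi_\zeta(\Theta),\qquad\ell=\operatorname{tr}T,\qquad f_\zeta(\Theta)=\ell\Theta-T,$$
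and $\nu_\zeta(dv)=\big(\int(1-\|\omega\|^2)^{s-1}d\omega\big)J|_{\rho=0}\,dv$.

On $\Sigma$ we have $\nabla\Psi_\zeta\succ0$. Hence $v^TTv=\langle\mathcal G_\zeta(vv^T),\nabla\Psi_\zeta\rangle>0$, so $T\succ0$ and $c\le\ell\le C$. We call $(\zeta,0,\Theta)$ a *profile* if $\Theta\in\Sigma$ and $f_\zeta(\Theta)=0$. At a profile, $\Theta=T/\ell\succ0$.

**Theorem 1** *Let A1–A4 hold. W.p.1 on $E_O$, we have $k>2$, the sequence $z_n$ converges to a profile $z_\infty$, and*
$$\Gamma_n\varepsilon_n^{k-2}\to\frac1{(k-2)\,\ell(z_\infty)}.\tag{8}$$
*In particular, $\operatorname{dist}(X_n,D)\asymp\Gamma_n^{-2/(r+2s-4)}$, with constants depending on the path.*

**Proof** Lemma 2 gives $k>2$. Since $\sum\gamma_n^2<\infty$, the expansion leading to (5) shows that $\log\varepsilon_n+S_n$ converges, where
$$S_{n+1}-S_n=\pi_n(\ell(z_n)+O(\rho_n)).$$
Let $L=\lim\varepsilon_ne^{S_n}\in(0,\infty)$. The increments of $e^{(k-2)S_n}$ are $(k-2)L^{k-2}\gamma_{n+1}\ell(z_n)(1+o(1))$. Therefore
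$$\varepsilon_n^{2-k}\sim(k-2)\sum_{j<n}\gamma_{j+1}\ell(z_j),\tag{9}$$
and $\pi_n\asymp\gamma_{n+1}/\Gamma_n$.

Let $f=f_{\zeta_\infty}$. By (4), (5) and (7), $\Theta_{n+1}=\Theta_n+\pi_nf(\Theta_n)+e_n$, where $e_n$ is the $\Theta$-component of $M_{n+1}$ plus $O(\gamma_{n+1}^2+\pi_n\rho_n)$. Choose $0<\alpha<1/(2k-4)$ such that $\sum\gamma_n^2\Gamma_n^{2\alpha}<\infty$, and put $\delta_n=\Gamma_n^{-\alpha}$. The series $\sum\Gamma_n^\alpha M_{n+1}$ converges w.p.1. Summation by parts and (9) give $\sum_{j\ge n}e_j=O(\delta_n)$. Hence $\vartheta_n=\Theta_n+\sum_{j\ge n}e_j$ satisfies
$$\vartheta_{n+1}=\vartheta_n+\pi_n\big(f(\vartheta_n)+O(\delta_n)\big).$$

Give $S^d$ the inner product $\langle\cdot,\mathcal G_{\zeta_\infty}^{-1}\cdot\rangle$, with norm $\|\cdot\|_*$, and let $\Lambda=\Psi_{\zeta_\infty}/\|\cdot\|_*^k$. The gradient of $\Lambda$ is $-\|\Theta\|_*^{-k}$ times the component of $f(\Theta)$ orthogonal to $\Theta$. Since $\operatorname{tr}f=0$ and $\operatorname{tr}\Theta=1$, near $\Sigma$ we have
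$$\|\nabla\Lambda\|\asymp\|f\|,\qquad\langle\nabla\Lambda,f\rangle_*\le-c\|f\|^2.$$
Also $\pi_n\delta_n^2\asymp\delta_n^2-\delta_{n+1}^2$. So for large $C'$, the sequence $\Lambda_n=\Lambda(\vartheta_n)+C'\delta_n^2$ eventually satisfies
$$\Lambda_n-\Lambda_{n+1}\ge c\,\pi_n(\|f(\vartheta_n)\|+\delta_n)^2.$$
It decreases to a limit $\Lambda_\infty$. As $\sum\pi_n=\infty$, some cluster point $\Theta_*$ of $\vartheta_n$ is a zero of $f$, and $\Lambda(\Theta_*)=\Lambda_\infty$.

Because $\Theta_*\succ0$, the function $\Lambda$ is analytic near $\Theta_*$. The Łojasiewicz inequality gives $|\Lambda-\Lambda_\infty|^\lambda\le C\|\nabla\Lambda\|$ in a neighborhood of $\Theta_*$, for some $\lambda\in[1/2,1)$. While $\vartheta_n$ is in that neighborhood,
$$\|\vartheta_{n+1}-\vartheta_n\|\le C\frac{\Lambda_n-\Lambda_{n+1}}{(\Lambda_n-\Lambda_\infty)^\lambda}\le C\big[(\Lambda_n-\Lambda_\infty)^{1-\lambda}-(\Lambda_{n+1}-\Lambda_\infty)^{1-\lambda}\big].$$
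The right side telescopes. After a sufficiently late and close visit to $\Theta_*$, the sequence therefore stays in the neighborhood and converges to $\Theta_*$.

Now (8) follows from (9). Finally, $\operatorname{dist}(X_n,D)\asymp\varepsilon_n$ by (4) and the Lipschitz continuity of $\lambda_{\min}(A(\cdot))$. ■

The next two lemmas give conditions under which a profile is avoided or reached. We identify a traceless matrix $S$ with the displacement $(0,0,S)$.

**Lemma 3** *Let A1–A4 hold, $d\ge2$ and $k>2$. Suppose that near a profile $z_*$ there is a Lipschitz function $\xi\ge0$ with the following properties.*

*(i) $\xi$ is nondecreasing along the solutions of $\dot z=F(z)$ with $\rho>0$.*

*(ii) There is $c_0>0$ such that, for all $z$ near $z_*$ and all small $t>0$, some traceless $S$ with $\|S\|\le t$ satisfies $\xi(z+S)\ge c_0t$.*

*Then, for some neighborhood $\mathcal N$ of $z_*$, the event $E_O\cap\{z_\infty\in\mathcal N,\ \xi(z_\infty)=0\}$ has probability zero.*

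**Proof** Take a small open ball $\mathcal N$, and suppose that the event has positive probability. By Egorov's theorem, it has a subset $B$ of positive probability on which $z_n\to z_\infty$ and (8) hold uniformly. We may also require that on $B$, for all $j$ beyond a fixed time,
$$z_j\in\mathcal N,\qquad L^{-1}\le\Gamma_j\varepsilon_j^{k-2}\le L,\tag{10}$$
with a constant $L$. Set $M_{j+1}$ and $\pi_j$ to zero whenever (10) fails.

By Lévy's zero-one law, we can fix a path in $B$ along which the conditional laws $P_n=P(\cdot|\mathcal F_n)$ satisfy $P_n(B)\to1$. Let $\bar z$ be the limit on this path. We show that the noise makes $\xi$ too large to return to zero, with $P_n$-probability bounded below.

Put $\sigma_n^2=n^{1-2\kappa}\Gamma_n^{-(k+s-4)/(k-2)}$, so that $\sigma_{2n}\le2^{1/2-\kappa}\sigma_n$. Under (10), for $n\le j\le2n$,
$$\eta_j\pi_j\asymp\sigma_n^2/n,\qquad\pi_j\asymp\gamma_n/\Gamma_n\le C/n,\qquad\pi_j\le\eta_j=o(\sigma_n).$$
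The last relation holds because $\eta_j^2/\sigma_n^2\asymp1/(n\varepsilon_j^{r/2})\le C\Gamma_n/n$.

Let $\Phi$ be the flow of $F$. Write $M_{n,j}=\sum_{n<i\le j}M_i$ and $M^*_{n,j}=\max_{n\le i\le j}\|M_{n,i}\|$. On $B$, for large $n$ and $n\le j\le2n$, Gronwall's inequality gives
$$\|z_j-\Phi_\tau(z_n)-M_{n,j}\|\le C(\tau M^*_{n,j}+\sigma_n^2),\qquad\tau=\sum_{n\le i<j}\pi_i.\tag{11}$$
The flow stays in the domain of $\xi$, since $\tau\le C$ and $z_n$ is uniformly close to an equilibrium in $\mathcal N$.

*Step 1: an upper bound on $\xi$.* By (i) and (11), $\xi(z_{2n})\ge\xi(z_n)-C(M^*_{n,2n}+\sigma_n^2)$ on $B$. Summing over dyadic blocks and using $\xi(z_\infty)=0$, we get on $B$
$$\xi(z_n)\le Z_n:=C\sum_{i\ge0}\big(M^*_{2^in,2^{i+1}n}+\sigma^2_{2^in}\big).\tag{12}$$
Doob's inequality gives $E(Z_n|\mathcal F_n)\le C_1\sigma_n$ with a constant $C_1$.

*Step 2: a fluctuation exceeding this bound.* Put $t_n=4C_1\sigma_n/c_0$. For a small $\delta>0$, let $\tau_n=C_2\delta n\gamma_n/\Gamma_n$, where $C_2$ is chosen so that $\pi_j\le C_2\gamma_n/\Gamma_n$ on $[n,2n]$. Let $n'$ be the first $j$ with $\sum_{n\le i<j}\pi_i\ge\tau_n$, capped at $2n$. On $B$ we have $(1+\delta)n\le n'<2n$, and the overshoot is $o(\sigma_n)$.

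By (ii), choose $S_n$ with $\|S_n\|\le t_n$ and $\xi(\Phi_{\tau_n}(z_n)+S_n)\ge c_0t_n$. This choice is deterministic under $P_n$. Define
$$G_n=\{\|M_{n,n'}-S_n\|\le\delta t_n,\ \ M^*_{n,n'}\le2t_n\}\in\mathcal F_{n'}.$$

We use the martingale invariance principle [8, Theorem 7.1.4]. It states that martingales with uniformly vanishing jumps, whose predictable covariations converge in probability to a deterministic continuous function, converge weakly to the Gaussian martingale with that covariation.

By (6), (8) and $P_n(B)\to1$, it applies under $P_n$ to $\sigma_n^{-1}M_{n,\lfloor un\rfloor}$, $1\le u\le2$. The limit is a Brownian motion with covariance $Q(\bar z)$, run with a strictly increasing deterministic clock. The range of $Q(\bar z)$ is the space of all traceless matrices, since the matrices $\mathcal G_\zeta(vv^T)$ span $S^d$.

Pass to a subsequence along which $S_n/\sigma_n$ converges. Consider the path which moves linearly to that limit during $[1,1+\delta]$ and then stays there. Every tube around it has positive probability for the limit process. Hence $\liminf P_n(G_n)>0$.

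On $G_n\cap B$, (11) gives
$$\|z_{n'}-\Phi_{\tau_n}(z_n)-S_n\|\le(C\delta+o(1))t_n.$$
For small $\delta$ this implies $\xi(z_{n'})\ge c_0t_n/2=2C_1\sigma_n$. By (12) and Markov's inequality conditional on $\mathcal F_{n'}$, we obtain $P_n(G_n\cap B)\le P_n(G_n)/2$. This contradicts $P_n(B)\to1$. ■

Call a profile *unstable* if $f_\zeta'(\Theta)$, acting on traceless matrices, has an eigenvalue with positive real part.

**Corollary 1** *Let A1–A4 hold. W.p.1 on $E_O$, the profile $z_\infty$ is not unstable.*

**Proof** Let $z_*$ be unstable. By (7), $F'(z_*)$ preserves the traceless directions, and its remaining eigenvalues are $0$ or $-\ell/2$. Its unstable subspace is therefore nonzero and consists of traceless matrices.

Split $z-z_*=z^{cs}+z^u$ into center-stable and unstable parts. The center-stable manifold theorem [10] gives a locally invariant $C^1$ graph $z^u=\phi(z^{cs})$ with $\phi(0)=0$ and $\phi'(0)=0$. Along the flow, $e=z^u-\phi(z^{cs})$ satisfies $\dot e=(F'(z_*)+o(1))e$ as $z\to z_*$. Thus $\xi=\|e\|$ satisfies $\dot\xi\ge c\xi$ in a suitable Euclidean norm.

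This proves (i) and shows that $\xi$ vanishes at all nearby profiles. Property (ii) follows by moving along the unstable subspace. Countably many of the neighborhoods given by Lemma 3 cover all unstable profiles. ■

**Lemma 4** *Let A1–A4 hold. Let $z_*=(\zeta(x_*),0,\Theta_*)$ be a profile at which all eigenvalues of $f'_\zeta$ have negative real part. If $z_n$ is sufficiently close to $z_*$ and $\sum_{j>n}\gamma_j^2$ is sufficiently small, then $A(X_\infty)$ has corank $d$ with conditional probability at least $1/2$.*

**Proof** Take a quadratic Lyapunov function $\mathcal V(\Theta)$ for the linearization at $\Theta_*$. Choose $\delta>0$ so small that $\{\mathcal V\le4\delta\}$ consists of positive definite matrices, and that $\mathcal V$ decreases along $F$ on $\{\delta\le\mathcal V\le4\delta\}$ whenever $x$ is close enough to $x_*$. By Lemma 1, the iterates remain that close to $x_*$.

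By (5), the increments of $\mathcal V$ in this shell are at most $C\gamma_{j+1}^2$ plus martingale differences bounded by $C\gamma_{j+1}$. By Doob's inequality, the shell is crossed with probability at most $1/2$. If it is not crossed, then $U(X_j)\succ0$ for all $j\ge n$, and $X_\infty\in D$ forces $U(X_\infty)=0$. ■

## 4 The Rank of the Limit for General Sampling Densities

The profiles depend on $\mu$ and $\mathcal A$, and in general we cannot compute them. The divergence of $f_\zeta$ at a profile, however, has a lower bound whose sign depends on neither. The trace estimate behind it is a relative of the Welch bound [19].

**Theorem 2** *Let A1–A4 hold. W.p.1 on the event that $X_\infty$ is nondegenerate,*
$$d=1\qquad\text{or}\qquad d\le r+2s-4.$$

**Proof** At a profile, define the operator
$$\mathcal KS=\int b^{k-2}(v^TSv)\,\mathcal G_\zeta(vv^T)\,\nu_\zeta(dv),\qquad S\in S^d.$$
Then $T'(\Theta)=(k-1)\mathcal K$ and $\mathcal K\Theta=T=\ell\Theta$. Since $\mathcal G_\zeta(vv^T)\succeq0$, inequality (2) gives
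$$\operatorname{tr}\mathcal K=\int b^{k-2}\,v^T\mathcal G_\zeta(vv^T)v\;\nu_\zeta(dv)\le\operatorname{tr}(\Theta^{-1}T)=d\,\ell.\tag{13}$$

The derivative $f_\zeta'(\Theta)$ is the map induced by $\ell I-(k-1)\mathcal K$ on the quotient of $S^d$ by the span of $\Theta$. This quotient has dimension $(d-1)(d+2)/2$. Therefore
$$\operatorname{tr}f'_\zeta(\Theta)=\frac{(d-1)(d+2)}2\,\ell-(k-1)(\operatorname{tr}\mathcal K-\ell)\ge\frac{\ell\,(d-1)}2\,(d-2k+4).$$
If $d\ge2$ and $d>2k-4=r+2s-4$, every profile is unstable. By Theorem 1 and Corollary 1, $E_O$ then has probability zero. ■

**Corollary 2** *Let A1–A4 hold and $s=2$. W.p.1 on the event that $X_\infty$ is nondegenerate, $m/2\le r<m$ and*
$$\liminf_{n\to\infty}\ \Gamma_n^{4/m}\operatorname{dist}(X_n,D)>0.$$

**Remark** *A3 cannot be dropped. Take $s=2$, uniform $\mu$ and $A(X)=X-(1-\beta)(\operatorname{tr}X)I/m$, with $0<\beta^2<2/(m+2)$. At $x_*=0$ and $\Theta=I/m$, we have $f=0$ and*
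$$f'=\frac1m\Big(\beta^2-\frac2{m+2}\Big)I.$$
*For $s=2$, the distance and convergence assertions of Lemma 1 do not use A3. Neither do (5) and the proof of Lemma 4. With sufficiently small steps, the algorithm started at a small negative multiple of $I$ therefore converges to $0$ with positive probability.*

## 5 The Semidefinite Cone with Uniform Sampling

In this section we add two assumptions.

**B1** *The variable is $X\in S^m$, and $A(X)=X$.*

**B2** *$\mu$ is the uniform distribution on the sphere.*

Under B1, assumption A3 holds, all points are nondegenerate, and $\mathcal G_\zeta$ is the identity. Under B1 and B2, $\Psi_\zeta$ is a positive multiple of the following function of the eigenvalues $u_1,\dots,u_d$ of its argument:
$$\Psi(u)=\frac1kE\,Z^k,\qquad Z=\sum_ju_jG_j^2.$$
Here the $G_j$ are independent standard normal variables. Subscripts on $\Psi$ now denote partial derivatives.

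The reduction to two distinct eigenvalues in the next proof is of the kind used in [16]. Identity (15) is the Euler–Poisson–Darboux equation for Dirichlet averages [6].

**Lemma 5** *Let B1 and B2 hold, $d\ge2$ and $k>2$.*

*(a) Every profile with $\Theta\ne I/d$ is unstable.*

*(b) If $d\ge2k-4$ and $0<u_1\le u_2\le\dots\le u_d$, then $\Psi_1/u_1\ge\Psi_2/u_2$.*

**Proof** Size-biasing a $\chi^2_1$ variable gives a $\chi_3^2$ variable. Hence, with an independent $\chi^2_2$ variable $Z'$,
$$\Psi_i=\beta(u_i),\qquad\beta(x)=E(Z+xZ')^{k-1}.\tag{14}$$
The function $\beta$ is strictly convex. Differentiating $G_iG_jZ^{k-1}$ along rotations of $(G_i,G_j)$ and taking expectations gives
$$2(u_j-u_i)\Psi_{ij}=\Psi_j-\Psi_i,\qquad i\neq j.\tag{15}$$

Let $u=(t,1,u_3,\dots,u_d)$, where $0<t<1$ and the $u_j\ge1$ are fixed. Put $\chi(t)=\Psi_1/\Psi_2$. By (14), (15) and convexity, $u_j\Psi_{1j}\ge\Psi_{12}$ for $j\ge2$. Euler's identity $\sum_ju_j\Psi_{1j}=(k-1)\Psi_1$ then gives
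$$\chi'\le\frac{(k-1)\chi}t-\Big(\frac{d-1}t+\chi\Big)\frac{1-\chi}{2(1-t)}.$$
For $\Delta=\chi-t$, this reads $\Delta'\le q_0+q_1\Delta$, where
$$q_0(t)=k-2-\frac12\Big(\frac{d-1}t+t\Big),\qquad q_1(t)=\frac{k-1}t-\frac12+\frac{(d-1)/t+\chi}{2(1-t)}>0.$$
By symmetry $\Delta(1)=0$. Consequently,
$$\Delta(t)\ge-\int_t^1q_0(x)\exp\Big(-\int_t^xq_1\Big)dx.\tag{16}$$
Equality holds in the differential inequality and in (16) if $u_j=1$ for all $j\ge2$.

The function $q_0$ is strictly increasing on $(0,1]$, and $q_0(1)=k-2-d/2$. If $d\ge2k-4$, then (16) gives $\Delta>0$. This proves (b), by homogeneity.

For (a), normalize $\Psi_\zeta=\Psi$, which only rescales time. At a profile $\beta(u_i)=\ell u_i$. By strict convexity, a nonscalar profile has exactly two distinct eigenvalues, and $\beta'<\ell$ at the smaller one, $u_1$.

If $u_1=u_2$, then (14) and symmetry show that $\operatorname{diag}(1,-1,0,\dots,0)$ is an eigenvector of $f'$. Its eigenvalue is $\ell-\beta'(u_1)>0$.

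If $u_1$ is simple, the profile lies on the invariant curve $\Theta\propto\operatorname{diag}(t,1,\dots,1)$. On this curve $\dot t$ is a positive multiple of $-\Delta(t)$. At the profile $\Delta(t)=0$, so equality in (16) forces $q_0$ to change sign on $(t,1)$. Hence $\Delta'(t)=q_0(t)<0$, and the profile is unstable. ■

**Theorem 3** *Let A2, A4, B1 and B2 hold, and let $d_0$ be the number of negative eigenvalues of $X_0$. Then $X_\infty$ has corank $d$ with positive probability if and only if $1\le d\le d_0$ and*
$$d=1\qquad\text{or}\qquad2d<m+2s-4.\tag{17}$$
*Moreover, w.p.1 the eigenvalues of $X_n$ which tend to zero are negative, and their ratios tend to one.*

**Proof** By Theorem 1, Corollary 1 and Lemma 5(a), $\Theta_n\to I/d$ w.p.1. Since $X_n$ is nondecreasing, this proves the last assertion and the necessity of $d\le d_0$.

*Necessity of (17).* By Theorem 2, only the case $d=2k-4\ge2$ remains to be excluded. We apply Lemma 3 at the scalar profiles with
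$$\xi=e^{-L\rho}\log(\theta_2/\theta_1),$$
where $\theta_1\le\dots\le\theta_d$ are the eigenvalues of $\Theta$ and $L$ is large. This function is Lipschitz. It satisfies (ii), because one can lower $\theta_1$ and raise $\theta_2$ by the same amount.

To verify (i), note that by orthogonal invariance the flow of $-\nabla\psi$ preserves eigenvectors and the order of the eigenvalues. In the time scale of $F$, the eigenvalue $\varepsilon\theta_i$ of $U$ has velocity $-\varepsilon\Upsilon_i$, where
$$\Upsilon_i=\varepsilon^{1-k}E\big[g(X,Y)_+^{s-1}(e_i^TY)^2\big]$$
and $e_i$ is the corresponding eigenvector of $X$.

By (3), $\Upsilon_i$ is smooth in $(N,\rho,\theta)$ and equivariant under permutations of $\theta$. At $\rho=0$ it equals $\Psi_i(\theta)$ times a positive factor depending on $N$. The expression $\Upsilon_1/\theta_1-\Upsilon_2/\theta_2$ vanishes when $\theta_1=\theta_2$. It therefore differs from its value at $\rho=0$ by $O(\rho(\theta_2-\theta_1))$. Lemma 5(b) gives
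$$\frac d{d\tau}\log\frac{\theta_2}{\theta_1}=\frac{\Upsilon_1}{\theta_1}-\frac{\Upsilon_2}{\theta_2}\ge-C\rho\log\frac{\theta_2}{\theta_1}.$$
Since $\dot\rho\le-c\rho$, property (i) holds for large $L$. As $\xi$ vanishes at scalar profiles, Lemma 3 and a countable covering exclude this case.

*Sufficiency.* We prescribe finitely many samples which lead into a suitable open set. By continuity and B2, that set is then reached with positive probability.

Let $e,e'$ be orthonormal eigenvectors of the current matrix, with eigenvalues $\lambda<0$ and $\lambda'\le0$. If $\lambda=\lambda'$, one step with $Y=e$ makes them different and keeps $\lambda<0$. Now use $y=(e+e')/\sqrt2$ repeatedly. In the basis $(e\pm e')/\sqrt2$, the entry $y^TXy$ tends to zero. The other entries stay fixed, and the off-diagonal one is $(\lambda-\lambda')/2\ne0$. After finitely many steps this $2\times2$ block has one negative and one positive eigenvalue, while the rest of the matrix is unchanged.

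Repeating this operation produces exactly $d$ negative and $m-d$ positive eigenvalues. If $d=1$, Lemma 1 completes the proof.

If $d\ge2$, continue by always sampling an eigenvector of the most negative eigenvalue. The positive eigenvalues do not change. The negative ones stay negative and tend to zero, so each is selected infinitely often. Their ratios tend to one, because step $n$ multiplies the largest in modulus by $1-O(\gamma_n)$. Thus the prescribed sequence converges to a scalar profile.

For $v$ uniform on the sphere and traceless $S$, we have $E[(v^TSv)vv^T]=2S/(d(d+2))$. Hence
$$f'(I/d)=\ell\Big(1-\frac{2(k-1)}{d+2}\Big)I,$$
which is negative definite under (17). Lemma 4 therefore applies after finitely many prescribed steps. ■

The rank also determines how often the algorithm makes a correction.

**Corollary 3** *Let A1, A2, A4 and B1 hold, and let $s=2$. W.p.1 the following limit exists, and*
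$$\lim_{n\to\infty}\Gamma_n\,\mu\{y:y^TX_ny<0\}\le\frac{d(r+2)}r\le\frac m2+2.$$
*Under B2, the first inequality is an equality.*

**Proof** Here $k-2=r/2$, and the mean of $1-\|\omega\|^2$ over the unit ball of $R^r$ is $2/(r+2)$. By (3), the violation probability is asymptotic to $\frac{r+2}2\,\varepsilon_n^{r/2}\operatorname{tr}\mathcal K$, with $\mathcal K$ evaluated at $z_\infty$. By (8), the limit equals $(r+2)\operatorname{tr}\mathcal K/(r\ell)$. Now apply (13), which is an equality at $\Theta=I/d$. The second inequality follows from $d\le r$. ■

**Remark** *For the semidefinite cone and the quadratic penalty, Corollaries 2 and 3 show in what sense randomization lifts the curse of dimensionality. The violation probability is of order $1/\Gamma_n$, with an asymptotic constant at most linear in $m$. The distance to feasibility almost surely decays no faster than $\Gamma_n^{-4/m}$, for every density satisfying A1 and every infeasible starting point. We have not treated degenerate limits of general matrix inequalities, nor decided whether $d=r+2s-4\ge2$ can occur when B1 or B2 fails.*

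## References

[1] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, "Complementarity and nondegeneracy in semidefinite programming," *Mathematical Programming*, vol. 77, pp. 111–128, 1997.

[2] D. Amelunxen and P. Bürgisser, "Intrinsic volumes of symmetric cones and applications in convex programming," *Mathematical Programming*, vol. 149, pp. 105–130, 2015.

[3] H. H. Bauschke and T. T. Tung, "Finite convergence of a generalized perceptron algorithm," arXiv:2604.22265, 2026.

[4] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Springer Verlag, 1999.

[5] G. Calafiore and B. T. Polyak, "Stochastic algorithms for exact and approximate feasibility of robust LMIs," *IEEE Transactions on Automatic Control*, vol. 46, pp. 1755–1759, 2001.

[6] B. C. Carlson, *Special Functions of Applied Mathematics*, Academic Press, 1977.

[7] A. Chakraborty and A. Nedić, "Randomized feasibility methods for constrained optimization with adaptive step sizes," arXiv:2601.20076, 2026.

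[8] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[9] J.-L. Goffin, "The relaxation method for solving systems of linear inequalities," *Mathematics of Operations Research*, vol. 5, pp. 388–414, 1980.

[10] A. Kelley, "The stable, center-stable, center, center-unstable, unstable manifolds," *Journal of Differential Equations*, vol. 3, pp. 546–570, 1967.

[11] K. Kurdyka, T. Mostowski and A. Parusiński, "Proof of the gradient conjecture of R. Thom," *Annals of Mathematics*, vol. 152, pp. 763–792, 2000.

[12] I. Necoara, P. Richtárik and A. Patrascu, "Randomized projection methods for convex feasibility: Conditioning and convergence rates," *SIAM Journal on Optimization*, vol. 29, pp. 2814–2852, 2019.

[13] A. Nedić, "Random algorithms for convex minimization problems," *Mathematical Programming*, vol. 129, pp. 225–253, 2011.

[14] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Annals of Probability*, vol. 18, pp. 698–712, 1990.

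[15] B. T. Polyak, "Random algorithms for solving convex inequalities," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001.

[16] G. J. Székely and N. K. Bakirov, "Extremal probabilities for Gaussian quadratic forms," *Probability Theory and Related Fields*, vol. 126, pp. 184–202, 2003.

[17] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Processes and their Applications*, vol. 125, pp. 1715–1755, 2015.

[18] V. B. Tadić, S. P. Meyn and R. Tempo, "Randomized algorithms for semi-infinite programming problems," in *Proceedings of the European Control Conference*, 2003.

[19] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Transactions on Information Theory*, vol. 20, pp. 397–399, 1974.
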